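# A Short Proof of the Optimality of Model Averaging for Imbalanced Classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cost-sensitive support vector machines (CSSVMs) built on different covariate sets can be averaged with leave-one-out weights. The main theorem of Chen, Liao, Xu and Yang (2026) states that this average approaches the best out-of-sample hinge loss at an explicit rate. We give a short, self-contained proof with the same rate, for both weak and strong imbalance and for every permitted number of candidate models. The proof compares the weight choice criterion directly with the training loss. It uses convexity, one maximal inequality and an elementary lower-tail bound, and it never linearizes the hinge loss. One hypothesis needs care: the lower bound on the Hessian must hold on a neighborhood of each pseudo-true parameter, although the neighborhood may shrink. An example shows that the theorem is false if the bound holds only at the parameter itself.

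*Key words and phrases:* Asymptotic optimality, Hinge loss, Imbalanced data, Leave-one-out stability, Model averaging.

## 1. Introduction

### 1.1 Cost-sensitive Classification

When one of two classes is rare, a classifier can achieve a small loss by ignoring it. The CSSVM counters this by discounting errors on the majority class (Veropoulos et al., 1999). With many covariates, it is also unclear which ones to use. Chen et al. (2026) therefore fit several CSSVMs and combine them with weights chosen by cost-sensitive leave-one-out cross-validation. Their Theorem 2 establishes the asymptotic optimality of these weights, and its proof is the subject of this paper.

### 1.2 Optimality Proofs for Model Averaging

Hansen and Racine (2012) proved the optimality of leave-one-out weights for least squares. For balanced support vector machines, Yuan et al. (2021) treated leave-one-out weights with $O(n)$ candidate models under an upper eigenvalue bound on the design, and Zou et al. (2023) also obtained optimality for cross-validated weights. Liu et al. (2026) studied a smoothed hinge loss. Yu et al. (2024) covered general losses, taking the convergence of the candidate fits as an assumption.

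The closest works, Yuan et al. (2021) and Chen et al. (2026), share a route. They first establish a sharp rate for all full-sample and deleted fits around the pseudo-true parameters, and then approximate the loss by its value at those parameters. In Yuan et al. (2021), the first stage splits each loss increment into a score term, a centered remainder and a mean. Our account of Chen et al. (2026) rests on the main text of their accepted manuscript; we have not seen their supplement.

Our proof simplifies this route in three ways. First, a single maximal inequality both locates all the fits and handles all weight vectors. No score or remainder terms arise, and the two assumptions on densities are not needed. Second, the criterion is compared with the training loss, so the pseudo-true parameters serve only to locate the fits. Third, the deleted fits are controlled through midpoint second differences of the loss. These are nonnegative, so an elementary one-sided bound suffices.

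The tools are borrowed. Localization by convexity is described by Hjort and Pollard (1993). Contraction over $L_1$ balls follows van de Geer (2008) and Belloni and Chernozhukov (2011). Deriving stability from strong convexity follows Bousquet and Elisseeff (2002), where the penalty supplies the curvature. Here the penalty may vanish, so we transfer curvature from the population to the sample, in the spirit of Mendelson (2018).

Section 2 describes the procedure, Section 3 states the conditions and results, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2. Model Setup and Model Averaging

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, where $X=(1,X_1,\ldots,X_p)^{\mathrm T}$, $p\ge2$ and $Y\in\{1,-1\}$. The distribution may depend on $n$, and $\pi=P(Y=1)$ is the minority probability. We write $\|\cdot\|$ for the Euclidean norm, $C$ for a constant that may change between occurrences, and $a_n\lesssim b_n$ for $a_n=O(b_n)$.

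### 2.1 Cost-sensitive Support Vector Machine

Put $N=n^{1/2}/\log n$. Chen et al. (2026) index the degree of imbalance by a fixed $\nu\in[1,2]$.

**Definition 1.** *Weak imbalance*, coded as $\nu=1$, means that $\pi Nn^{-\zeta}\to\infty$ for a given $0<\zeta<1/2$. *Strong imbalance* with parameter $1<\nu\le2$ means that $\pi N^{\nu}\to\infty$ and $\pi N=O(1)$.

Given a cost $0<\bar C_n\le1$, set $\psi_i=1$ when $y_i=1$ and $\psi_i=\bar C_n$ otherwise. For $\beta=(\beta_0,\tilde\beta^{\mathrm T})^{\mathrm T}\in\mathbb R^{p+1}$, define
$$
\ell_i(\beta)=\psi_i(1-y_ix_i^{\mathrm T}\beta)_+,\qquad 
\hat L(\beta)=\frac1n\sum_{i=1}^n\ell_i(\beta),\qquad 
L(\beta)=E\ell_1(\beta).
$$
The CSSVM objective, divided by $n$, is
$$
F(\beta)=\hat L(\beta)+\frac{\lambda_n}{2n}\|\tilde\beta\|^2,\qquad \lambda_n\ge0 .
$$

### 2.2 Model Averaging for CSSVM

The candidate models are distinct nonrandom coordinate subspaces $\mathcal M_1,\ldots,\mathcal M_K$ of $\mathbb R^{p+1}$. Model $k$ contains the intercept and $d_k$ covariates. Put $d=1+\max_kd_k$, so that $d\le p+1$ and $K\le(p+1)^d$.

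Let $\hat\beta_{(k)}$ minimize $F$ over $\mathcal M_k$, and let $\hat\beta_{(k)}^{-i}$ minimize $F-\ell_i/n$ over $\mathcal M_k$. We call these vectors the *fits*; any minimizers may be used. The pseudo-true parameter $\beta^*_{(k)}$ is the minimizer of $L$ over $\mathcal M_k$, assumed to exist and be unique.

For $w$ in the simplex $\mathcal W=\{w\in[0,1]^K:\sum_kw_k=1\}$, put $\hat\beta(w)=\sum_kw_k\hat\beta_{(k)}$. The out-of-sample loss and the weight choice criterion are
$$
L_n(w)=L(\hat\beta(w)),\qquad 
SCV_n(w)=\sum_{i=1}^n\ell_i\Big(\sum_{k=1}^Kw_k\hat\beta_{(k)}^{-i}\Big).
$$
Let $\hat w$ minimize $SCV_n$ over $\mathcal W$, and let $\xi_n=\inf_{w\in\mathcal W}L_n(w)$.

## 3. Theoretical Properties

Three rates appear below:
$$
r_n=d\Big(\frac{\pi\log p}{n}\Big)^{1/2},\qquad
\delta_n=\frac1{\bar C_n}\Big(\frac{\pi d\log(pK)}{n}\Big)^{1/2},\qquad
s_n=\frac{d^2\log(np)}{n}.
$$
The first equals $n^{-1/2}M_n^{1/2}$ in the notation of Chen et al. (2026). Let $H_k$ be the Hessian of $L$ restricted to $\mathcal M_k$ (see Koo et al., 2008). The conditions of Chen et al. (2026), with their numbering, are as follows.

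**Condition 1.** In each model, the two class-conditional covariate densities are continuous and have the same support.

**Condition 2.** For a constant $B\ge1$, $\|X\|_\infty\le B$ almost surely and $\|\beta^*_{(k)}\|\le Bd_k^{1/2}$ for all $k$.

**Condition 3.** For $y=\pm1$, the density of $X^{\mathrm T}\beta^*_{(k)}$ given $Y=y$ lies between two positive constants near $y$.

**Condition 4.** $\min_k\lambda_{\min}(H_k(\beta^*_{(k)}))$ is bounded away from zero.

**Condition 5.** $\lambda_n\lesssim(n\pi\log p)^{1/2}$.

**Condition 6.** $\log K\lesssim d\log n$. If $\nu=1$, then $\log p\lesssim n^\gamma$ and $d\lesssim n^{(2\zeta-3\gamma)/4}$ for some $0<\gamma<2\zeta/3$. If $\nu>1$, then $d\log p\lesssim N^\eta$ for some $0\le\eta\le2/\nu-1$.

**Condition 7.** $\bar C_n=\Theta(\{\pi/(1-\pi)\}^{3/2-1/\nu})$.

**Condition 8.** $\xi_n>0$, and $r_n/\xi_n\to0$ in probability.

A Taylor expansion of $L$ evaluates $H_k$ at points near $\beta^*_{(k)}$, so Condition 4 has to extend to those points. We use it in the following form.

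**Condition 4′.** There are a constant $\kappa>0$ and radii $\rho_n$ with $\rho_n/\delta_n\to\infty$ such that, for every $k$, the function $L(\beta)-\kappa\bar C_n\|\beta\|^2/2$ is convex on $\{\beta\in\mathcal M_k:\|\beta-\beta^*_{(k)}\|\le\rho_n\}$.

For twice differentiable $L$, this says that $\lambda_{\min}(H_k)\ge\kappa\bar C_n$ on the ball. Part A shows that $\delta_n\to0$. Hence Condition 4 implies Condition 4′ whenever the Hessians are continuous at the pseudo-true parameters uniformly in $k$ and $n$. Without some such uniformity, optimality fails.

**Proposition 1.** *There is a balanced problem with $K=2$ and $\lambda_n>0$ that satisfies Conditions 1–8, with Condition 4 imposed only at the points $\beta^*_{(k)}$, and in which $L_n(\hat w)/\xi_n\to\infty$ in probability.*

**Remark 1.** The factor $\bar C_n$ in Condition 4′ is a relaxation that matters for rare classes. Under Conditions 3 and 7, the intercept entry of $H_k(\beta^*_{(k)})$ is $O(\pi+\bar C_n)=O(\bar C_n)$. Condition 4 then forces $\bar C_n$, and hence $\pi$, to stay away from zero. Condition 4′ permits $\pi\to0$. For example, with fixed class-conditional laws and $\bar C_n=\pi/(1-\pi)$, the loss $L$ is $2\pi$ times the balanced hinge loss, so its curvature scales with $\bar C_n$.

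The first result locates the fits and bounds the effect of deleting an observation.

**Theorem 1.** *Under Conditions 2, 4′ and 5–7,*
$$
\max_{i,k}\big\{\|\hat\beta_{(k)}-\beta^*_{(k)}\|+\|\hat\beta^{-i}_{(k)}-\beta^*_{(k)}\|\big\}=O_p(\delta_n), \tag{3.1}
$$
$$
\bar C_n\max_{i,k}\|\hat\beta^{-i}_{(k)}-\hat\beta_{(k)}\|_1=O_p(s_n). \tag{3.2}
$$

These bounds show that the criterion tracks the out-of-sample loss.

**Lemma 1.** *Under Conditions 2, 4′ and 5–7,*
$$
\sup_{w\in\mathcal W}|n^{-1}SCV_n(w)-L_n(w)|=O_p(r_n+s_n)
\qquad\text{and}\qquad \xi_n=O_p(\pi+r_n).
$$

We then obtain the conclusion of Theorem 2 of Chen et al. (2026).

**Theorem 2.** *Under Conditions 2, 4′ and 5–8,*
$$
\frac{L_n(\hat w)}{\inf_{w\in\mathcal W}L_n(w)}=1+O_p\Big(\frac{r_n}{\xi_n}\Big)\xrightarrow{P}1 .
$$

**Remark 2.** Suppose that $\log K\lesssim\log p$, as holds for nested models. Then (3.1) is the rate in Theorem 1 of Chen et al. (2026), and the triangle inequality bounds the left side of (3.2) by $O_p(\bar C_nd^{1/2}\delta_n)=O_p(r_n)$. In this case the proof of (3.2) and the comparison of $s_n$ with $r_n$ can both be skipped. For larger $K$, their Theorem 1 has $\log p$ where (3.1) has $\log(pK)$. We neither prove nor use that sharper statement: (3.2) gives the full rate in Theorem 2 without it.

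## 4. Conclusion

The optimality of leave-one-out CSSVM averaging rests on two facts. The training loss is uniformly accurate on an $L_1$ ball that contains every averaged fit, and deleting one observation barely moves any fit. Apart from checks on the rates, imbalance enters through the first two moments of the cost $\psi_i$, so one argument serves both regimes.

## Supplementary Material

Parts A–C prove Theorem 2. Part D gives the counterexample and is not used in that proof.

### Part A. Preliminaries

Each $\ell_i$ is convex and, by Condition 2,
$$
|\ell_i(a)-\ell_i(b)|\le B\psi_i\|a-b\|_1\le B\|a-b\|_1. \tag{A.1}
$$
Since $\bar C_n\le1$, Condition 7 keeps $1-\pi$ away from zero. Thus $\bar C_n=\Theta(\pi^{3/2-1/\nu})$, with exponent in $[1/2,1]$, and
$$
E\psi_i\le\pi+\bar C_n\lesssim\bar C_n,\qquad E\psi_i^2\le\pi+\bar C_n^2\lesssim\pi. \tag{A.2}
$$
In both regimes $\pi\ge N^{-\nu}$ for large $n$, that is,
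$$
n\pi\ge n^{1-\nu/2}(\log n)^\nu. \tag{A.3}
$$

Next, $\delta_n^2\lesssim d^2\log p/(n\pi^{2-2/\nu})$, which tends to zero by Condition 6. Indeed, for $\nu=1$ the ratio is $O(n^{\zeta-1})$. For $\nu>1$ the numerator is $O(N^{2\eta})$ with $\eta\le2-\nu$, and the denominator is at least $N^{4-2\nu}\log^2n$.

We quote two standard inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $\sigma_i$ be independent uniform signs, independent of the data.

- *Symmetrization.* For independent $Z_i$ and a bounded class of functions $f$,
$$E\sup_f\Big|\sum_i\{f(Z_i)-Ef(Z_i)\}\Big|\le2E\sup_f\Big|\sum_i\sigma_if(Z_i)\Big|.$$
- *Contraction.* If $\mathcal V\subset\mathbb R^n$ is bounded, each $\phi_i$ is 1-Lipschitz with $\phi_i(0)=0$, and $G:[0,\infty)\to[0,\infty)$ is convex and increasing, then
$$EG\Big(\frac12\sup_{v\in\mathcal V}\Big|\sum_i\sigma_i\phi_i(v_i)\Big|\Big)\le EG\Big(\sup_{v\in\mathcal V}\Big|\sum_i\sigma_iv_i\Big|\Big).$$

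**Lemma A.** *Put $D=\hat L-L$. Under Conditions 2 and 7, for nonrandom $b_1,\ldots,b_J\in\mathbb R^{p+1}$ and $R>0$,*
$$
E\max_{j\le J}\sup_{\|u\|_1\le R}|D(b_j+u)-D(b_j)|\le CR\Big(\frac{\pi\log(pJ)}{n}\Big)^{1/2}.
$$

*Proof.* By symmetrization, the left side is at most $(4/n)E\max_jQ_j$, where
$$
Q_j=\frac12\sup_{\|u\|_1\le R}\Big|\sum_i\sigma_i\{\ell_i(b_j+u)-\ell_i(b_j)\}\Big|.
$$
Fix the data and put $S=R^2B^2\sum_i\psi_i^2$. The $i$th increment is a 1-Lipschitz function of $\psi_ix_i^{\mathrm T}u$ that vanishes at zero. For $t>0$, contraction and $\cosh z\le e^{z^2/2}$ give
$$
E_\sigma e^{tQ_j}\le E_\sigma\exp\Big(tR\Big\|\sum_i\sigma_i\psi_ix_i\Big\|_\infty\Big)\le2(p+1)e^{t^2S/2}.
$$
Summing over $j$, applying Jensen's inequality and optimizing over $t$ gives $E_\sigma\max_jQ_j\le[2S\log\{2J(p+1)\}]^{1/2}$. Finally, $ES^{1/2}\le CR(n\pi)^{1/2}$ by (A.2). ∎

### Part B. Proof of Theorem 1

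*Proof of (3.1).* Put $F_0=F$ and $F_i=F-\ell_i/n$. Fix $A>0$ and let $t=A\delta_n$, so that $t\le\rho_n$ for large $n$. Consider a move from $\beta^*_{(k)}$ to $\beta^*_{(k)}+u$, where $u\in\mathcal M_k$ and $\|u\|=t$. Then $\|u\|_1\le d^{1/2}t$, and the following hold for all $i$, $k$ and $u$, with $C$ free of $A$.

- $L$ increases by at least $\kappa\bar C_nt^2/2$, by Condition 4′.
- $D$ changes by at most $W\bar C_n\delta_nt$ for a single random variable $W\ge0$ with $EW\le C$, by Lemma A with the $K$ centers $\beta^*_{(k)}$.
- The penalty and the term $-\ell_i/n$ together decrease by at most $(\lambda_n+1)Bd^{1/2}t/n\le C\bar C_n\delta_nt$, by Conditions 2 and 5, (A.1) and (A.3).

Consequently,
$$
F_i(\beta^*_{(k)}+u)-F_i(\beta^*_{(k)})\ge\bar C_n\delta_nt\,(\kappa A/2-W-C),\qquad 0\le i\le n.
$$
By Markov's inequality, the right side is positive with probability $1-O(1/A)$. On that event, convexity places every minimizer of every $F_i$ over $\mathcal M_k$ within distance $t$ of $\beta^*_{(k)}$. ∎

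Let $\mathcal E$ be the event that every fit is within $\min(1,\rho_n)$ of its pseudo-true parameter. By (3.1), $P(\mathcal E)\to1$. On $\mathcal E$, every fit has $L_1$ norm at most $R_0=(B+1)d$.

*Proof of (3.2).* For a function $f$, write
$$
\Delta f(a,b)=f(a)+f(b)-2f\big((a+b)/2\big).
$$
For fixed $a\ne b$, the independent variables $z_j=\Delta\ell_j(a,b)/(B\|a-b\|_1)$ lie in $[0,1]$, by convexity and (A.1). Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $E\exp\{\sum_j(Ez_j/2-z_j)\}\le1$. By Markov's inequality, with probability at least $1-e^{-3T}$,
$$
\Delta L(a,b)\le2\Delta\hat L(a,b)+6BT\|a-b\|_1/n. \tag{B.1}
$$
Take $T=d\log\{(p+1)(2n^2R_0+1)\}\lesssim d\log(np)$. The vectors with at most $d$ nonzero entries, all in $n^{-2}\mathbb Z\cap[-R_0,R_0]$, form a grid of at most $e^T$ points. Hence (B.1) holds for all pairs of grid points with probability at least $1-e^{-T}\to1$. We work on the intersection of this event with $\mathcal E$.

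Let $a=\hat\beta_{(k)}$, $b=\hat\beta^{-i}_{(k)}$ and $h=\|a-b\|_1$. We may assume that $h\ge d/n$, since otherwise $\bar C_nh\le s_n$. Rounding $a$ and $b$ toward zero onto the grid moves each by at most $d/n^2\le h/n$ in $L_1$ norm. This changes $\Delta L$ and $\Delta\hat L$ by at most $4Bh/n$ and leaves the distance at most $3h$. Condition 4′ and (B.1) therefore give
$$
\frac{\kappa\bar C_nh^2}{4d}\le\Delta L(a,b)\le2\Delta\hat L(a,b)+\frac{CTh}{n}.
$$
Using in turn the convexity of the penalty, the optimality of $a$, the optimality of $b$, and (A.1),
$$
\Delta\hat L(a,b)\le\Delta F(a,b)\le F(b)-F(a)\le\frac{\ell_i(b)-\ell_i(a)}{n}\le\frac{Bh}{n}.
$$
The last two displays yield $\bar C_nh\le CdT/n\le Cs_n$ for all $i$ and $k$. ∎

### Part C. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* By (A.1), (A.2) and (3.2),
$$
\sup_w|n^{-1}SCV_n(w)-\hat L(\hat\beta(w))|\le\frac Bn\sum_{j=1}^n\psi_j\cdot\max_{i,k}\|\hat\beta^{-i}_{(k)}-\hat\beta_{(k)}\|_1=O_p(s_n).
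$$
On $\mathcal E$, every $\hat\beta(w)$ has $L_1$ norm at most $R_0$. Also, $D(0)=n^{-1}\sum_i(\psi_i-E\psi_i)$ has mean zero and variance $O(\pi/n)$. Lemma A with the single center $0$ gives
$$
\sup_w|\hat L(\hat\beta(w))-L_n(w)|\le|D(0)|+\sup_{\|u\|_1\le R_0}|D(u)-D(0)|=O_p(r_n). \tag{C.1}
$$
Adding the two bounds proves the first claim.

Every model contains $(-1,0,\ldots,0)^{\mathrm T}$, where $F$ equals $2n^{-1}\sum_iI(y_i=1)=O_p(\pi)$. Hence $\hat L(\hat\beta_{(1)})\le F(\hat\beta_{(1)})=O_p(\pi)$. By (C.1), $\xi_n\le L(\hat\beta_{(1)})=O_p(\pi+r_n)$. ∎

*Proof of Theorem 2.* Since $\hat w$ minimizes $SCV_n$,
$$
0\le L_n(\hat w)-\xi_n\le2\sup_w|n^{-1}SCV_n(w)-L_n(w)|=O_p(r_n+s_n).
$$
It remains to check that $s_n\lesssim r_n$. Put $m=(n\pi)^{1/2}$. If $\nu=2$, then $d$ is bounded by Condition 6, and (A.3) gives $d\log n\lesssim m$. If $\nu<2$, then (A.3) gives
$$
d\log n\lesssim d\log m=d\log(m/d)+d\log d\le m+d\log(p+1).
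$$
In either case,
$$
s_n\lesssim\frac{dm}{n}+\frac{d^2\log p}{n}\lesssim r_n+\frac{r_n^2}{\pi}.
$$
Lemma 1 gives $\xi_n/r_n=O_p(\pi/r_n+1)$, so Condition 8 forces $r_n=o(\pi)$. Thus $s_n\lesssim r_n$, and division by $\xi_n$ completes the proof. ∎

### Part D. Proof of Proposition 1

The idea is to let a slab of negligible probability supply the Hessian, while a covariate of tiny scale separates the sample.

*Construction.* Take $\pi=1/2$, $\bar C_n=1$, $p=2$, $\lambda_n=n^{-7}$ and $\varepsilon=n^{-3}$. The two models use $\{X_1\}$ and $\{X_1,X_2\}$. Let $(X_1,X_2)=(YU,YV)$ with $(U,V)$ independent of $Y$. The margin $YX^{\mathrm T}\beta$ is then $Y\beta_0+U\beta_1+V\beta_2$.

Let $U$ have a fixed continuous density $f$, positive exactly on $(-2,2)$, with $E\{UI(U<1)\}=0$. Given $U=u$, let $V$ have density $\{1-q(u)\}g_0+q(u)g_1$. Here $g_0$ is a continuous density supported in $[\varepsilon,(1+1/n)\varepsilon]$, and
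$$
q(u)=\max(n^{-2},\,1-n^2|u-1|),\qquad g_1(v)=(1-|v|)_+(1+\theta v).
$$
Since $q\ge n^{-2}$ and $g_1$ has mean $\theta/6$, we can choose $\theta=O(1/n)$ so that $E\{VI(U<1)\}=0$.

*The conditions hold.* At $(0,1,0)^{\mathrm T}$, the gradient $-E\{I(U<1)(Y,U,V)^{\mathrm T}\}$ of $L$ vanishes. Because $q(1)=1$, the Hessian there is
$$
f(1)E\{(Y,1,V)^{\mathrm T}(Y,1,V)\mid U=1\}\to f(1)\operatorname{diag}(1,1,1/6).
$$
This point is therefore the unique pseudo-true parameter of both models, and Condition 4 holds. Both class-conditional densities are continuous with support $[-2,2]\times[-1,1]$. Conditions 1–3 and 5–7 follow directly. Condition 8 holds because $\xi_n\ge\min L=E(1-U)_+>0$.

*The second model.* Since $Eq(U)=O(n^{-2})$, with probability tending to one all $V_i$ lie in $[\varepsilon,(1+1/n)\varepsilon]$, and each sign pattern of $(y_i,U_i)$ occurs at least twice with $|U_i|>1$. On this event, $nF$ and every $nF_i$ equal $1/(2n)$ at $(0,0,1/\varepsilon)^{\mathrm T}$.

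Any fit $\beta$ of the second model thus has $|\beta_2|\le1/\varepsilon$ and training margins at least $1-1/n$. It follows that $y_j\beta_0+U_j\beta_1\ge-2/n$ on its training sample. The four sign patterns give $|\beta_0|+|\beta_1|\le2/n$, and then $\varepsilon\beta_2=1+O(1/n)$. All leave-one-out margins of this model are therefore $1+O(1/n)$, and $SCV_n(\hat w)\le SCV_n((0,1)^{\mathrm T})=O(1)$.

*Failure of optimality.* The first model has a fixed distribution and a Hessian that is continuous near its pseudo-true parameter, so (3.1) applies to it alone. Hence $\xi_n=O_p(1)$, and with probability tending to one its leave-one-out margins are negative whenever $U_i<-1$. Consequently,
$$
SCV_n(w)\ge\#\{i:U_i<-1\}\,\{1-w_2-O(1/n)\},
$$
which forces $\hat w_2\to1$ in probability. The coefficient of $X_2$ in $\hat\beta(\hat w)$ is then $\{1+o_p(1)\}n^3$, and the other coefficients are $O_p(1)$. Since $E(-V)_+=\Theta(n^{-2})$,
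$$
L_n(\hat w)\ge\{1+o_p(1)\}n^3E(-V)_+-O_p(1)\xrightarrow{P}\infty .\qquad∎
$$

The example does not depend on changing the covariate law with $n$. For each large $j$, build a covariate $X_j$ as above with $j$ in place of $n$. Then take $p=n$ and let the second model use $\{X_1,X_n\}$.

## References

Belloni, A. and Chernozhukov, V. (2011). "$\ell_1$-penalized quantile regression in high-dimensional sparse models." *The Annals of Statistics*, **39**, 82–130.

Bousquet, O. and Elisseeff, A. (2002). "Stability and generalization." *Journal of Machine Learning Research*, **2**, 499–526.

Chen, Z., Liao, J., Xu, W., and Yang, Y. (2026). "Optimal model averaging for imbalanced classification." *Statistica Sinica*, **36**, 1479–1498. Preprint SS-2024-0012.

Hansen, B.E. and Racine, J.S. (2012). "Jackknife model averaging." *Journal of Econometrics*, **167**, 38–46.

Hjort, N.L. and Pollard, D. (1993). "Asymptotics for minimisers of convex processes." Technical report, arXiv:1107.3806.

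Koo, J.Y., Lee, Y., Kim, Y., and Park, C. (2008). "A Bahadur representation of the linear support vector machine." *Journal of Machine Learning Research*, **9**, 1343–1368.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, J., Zhu, R., Fu, S., Zou, J., and Zou, G. (2026). "Model averaging for density-convoluted support vector machines." arXiv:2612.14809.

Mendelson, S. (2018). "Learning without concentration for general loss functions." *Probability Theory and Related Fields*, **171**, 459–502.

van de Geer, S.A. (2008). "High-dimensional generalized linear models and the lasso." *The Annals of Statistics*, **36**, 614–645.

Veropoulos, K., Campbell, C., and Cristianini, N. (1999). "Controlling the sensitivity of support vector machines." In *International Joint Conference on Artificial Intelligence*, 55–60.

Yu, D., Zhang, X., and Liang, H. (2024). "Unified optimal model averaging with a general loss function based on cross-validation." arXiv:2412.09804.

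Yuan, C., Ying, C., Yu, Z., and Fang, F. (2021). "Optimal model averaging of support vector machines in diverging model spaces." arXiv:2112.12961.

Zou, J., Yuan, C., Zhang, X., Zou, G., and Wan, A.T.K. (2023). "Model averaging for support vector classifier by cross-validation." *Statistics and Computing*, **33**, 117.
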